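\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Almost ample partial cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chepoi, Knauer, and Philibert proved that every partial cube of VC-dimension $2$ has an ample completion of VC-dimension $2$. We extend this theorem to all dimensions, under a hypothesis that is void in dimension $2$. Call a partial cube $G$ almost ample if each set shattered by a convex subgraph is strongly shattered by that subgraph or is a maximal shattered set of $G$. We prove that such a graph has an ample completion with exactly the same shattered sets. In particular, a partial cube of VC-dimension $d\ge 2$ has an ample completion of VC-dimension $d$ if its iterated hyperplanes of order at most $d-2$ are partial cubes. For every $d\ge 3$, order $d-3$ does not suffice. We also prove the conjecture of the same authors that a partial cube is two-dimensional if the gated hulls of its isometric cycles are disks or full subdivisions.
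\end{abstract}

\maketitle

\section{Introduction}

A family $G$ of subsets of a finite set $U$ can be viewed as an induced subgraph of the hypercube $Q(U)$. It \emph{shatters} $X\subseteq U$ if every subset of $X$ has the form $x\cap X$ with $x\in G$. It \emph{strongly shatters} $X$ if it contains a subcube whose set of directions is $X$. We write $\Sh(G)$ for the family of shattered sets; the largest size of a shattered set is the \emph{VC-dimension}. The family $G$ is \emph{ample} if all its shattered sets are strongly shattered \cite{BCDK,BR,La}. An \emph{ample completion} of $G$ is an ample family containing $G$.

The interest in completions comes from the conjecture that families of VC-dimension $d$ have sample compression schemes of size $O(d)$ \cite{FW}. Size $O(d^2\log^2 d)$ was recently achieved for all families \cite{Cai}, whereas ample families, and hence their subfamilies, have labeled schemes whose size is the VC-dimension of the ample family \cite{MW}. Completing an arbitrary family can be expensive. Rubinstein, Rubinstein, and Bartlett \cite{RRB} showed that a completion to a maximum family may have to double the VC-dimension, and Chase et al.\ \cite{CCHMY} showed that an ample completion may have to increase it exponentially.

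Positive results are known for \emph{partial cubes}, the isometric subgraphs of hypercubes. Chepoi, Knauer, and Philibert \cite{CKP1} completed every partial cube of VC-dimension $2$ to an ample one of VC-dimension $2$. In \cite{CKP2} they completed the tope graphs of oriented matroids, and of complexes of uniform oriented matroids, without increasing the VC-dimension. Both classes consist of complexes of oriented matroids (COMs) \cite{BCK}, while a two-dimensional partial cube need not be a COM. They also found by computer a partial cube of VC-dimension $3$ whose ample completions have VC-dimension at least $4$. So an extension of the theorem of \cite{CKP1} that preserves the VC-dimension needs an additional hypothesis.

In this paper we give such an extension. We call a partial cube $G$ \emph{almost ample} if, for every convex subgraph $K$ of $G$, each set shattered by $K$ is strongly shattered by $K$ or is inclusion-maximal in $\Sh(G)$.

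\begin{theorem}\label{thm:main}
Every almost ample partial cube $G\subseteq Q(U)$ has an ample completion $A\subseteq Q(U)$ with $\Sh(A)=\Sh(G)$. In particular, $A$ has the same VC-dimension as $G$, and no ample completion of $G$ has fewer vertices.
\end{theorem}

By \cite{MW}, almost ample partial cubes of VC-dimension $d$ therefore have labeled compression schemes of size $d$. The class contains all two-dimensional partial cubes and all COMs whose faces are uniform, so Theorem~\ref{thm:main} is a common generalization of the completion theorems for these two classes. In every dimension $d\ge2$ it also contains graphs that are not COMs (Proposition~\ref{prop:examples}). It does not contain all oriented matroids.

The hypothesis can be read off from hyperplanes. For $Y\subseteq U$, the subcubes of $G$ with direction set $Y$ form a subgraph $G^Y$ of $Q(U\setminus Y)$, an \emph{iterated hyperplane of order $|Y|$}. Say that $G$ is \emph{$k$-isometric} if $G^Y$ is empty or a partial cube whenever $|Y|\le k$. The $0$-isometric graphs are the partial cubes, and ample means $k$-isometric for all $k$. We determine the exact point of this hierarchy at which completions of the same VC-dimension start to exist. The case $d=2$, $k=0$ below is the theorem of \cite{CKP1}.

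\begin{theorem}\label{thm:threshold}
Let $d\ge 2$ and $k\ge 0$.
\begin{itemize}
\item[(i)] If $k\ge d-2$, then every $k$-isometric partial cube of VC-dimension $d$ has an ample completion of VC-dimension $d$.
\item[(ii)] If $k\le d-3$, then there is a $k$-isometric partial cube of VC-dimension $d$ all of whose ample completions have VC-dimension at least $d+\lfloor (d-k-1)/2\rfloor>d$.
\end{itemize}
\end{theorem}

Finally, we show that in dimension $2$ it is enough to bound the VC-dimension locally.

\begin{theorem}\label{thm:local}
If the gated hull of every isometric cycle of a partial cube $G$ has VC-dimension at most $2$, then so has $G$.
\end{theorem}

Disks (region graphs of pseudoline arrangements) and full subdivisions of complete graphs have VC-dimension at most $2$. Hence Theorem~\ref{thm:local} proves the conjecture stated in \cite[Section 8]{CKP1}.

Our completion uses two operations. One adds the missing centre of a ball and generalizes the $1$-extension of \cite{CKP1}. The other fills a gated cell, as in \cite{CKP1,CKP2}. The main work, in Section~\ref{sec:hulls}, is to show that one of them always applies, although no oriented matroid structure is assumed. The proofs do not use the completion theorems of \cite{CKP1,CKP2}.

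\section{Preliminaries}

\subsection{Partial cubes and hyperplanes}
The vertices of $Q(U)$ are the subsets of $U$. Two vertices $x,y$ are adjacent if $x\sd y=\{e\}$, and then $e$ is the \emph{label} of the edge. We abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ to $X+e$ and $X-e$. An \emph{$X$-cube} is a set $\{x\sd S: S\subseteq X\}$. The $(x\sd y)$-cube containing $x$ and $y$ is denoted by $[x,y]$, and its vertices are said to lie \emph{between} $x$ and $y$. All properties considered below are invariant under the \emph{translations} $x\mapsto x\sd z$.

For $G\subseteq Q(U)$ and $X,Y\subseteq U$, put
\[
G|_X=\{x\cap X: x\in G\},\qquad G^Y=\{x\subseteq U\setminus Y: x\cup S\in G\text{ for all }S\subseteq Y\}.
\]
Thus the members of $G^Y$ represent the $Y$-cubes of $G$. For disjoint $Y,T$ we have $(G^Y)^T=G^{Y\cup T}$, and if $G^Y$ shatters $T$, then $G$ shatters $Y\cup T$. An element $e$ \emph{crosses} $G$ if $G$ shatters $\{e\}$.

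The \emph{convex} subgraphs of a partial cube $G$ are its nonempty intersections with cubes of $Q(U)$. They are again partial cubes. A convex subgraph $S$ is \emph{gated} if for each $x\in G$ some vertex of $S$ lies between $x$ and every vertex of $S$. If $W$ is the set of elements crossing $S$, then
\begin{equation}\label{eq:gated}
S\text{ is gated in }G\quad\text{if and only if}\quad G|_W=S|_W,
\end{equation}
because a vertex of $S$ has the required property exactly when it agrees with $x$ on $W$. A gated subgraph of a gated subgraph is gated. The \emph{gated hull} of a set of vertices is the smallest gated subgraph containing it.

\subsection{Gaps and ample families}
Two distinct members of a family $H$ are \emph{consecutive} if no other member of $H$ lies between them. A \emph{gap} of $H$ is a consecutive pair that is not adjacent. By induction on the distance, any $x,y\in H$ are joined by a \emph{monotone sequence}: its successive terms are consecutive in $H$, each element of $x\sd y$ changes once along it, and no other element changes. Hence a nonempty family is a partial cube if and only if it has no gap.

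A \emph{$Y$-gap} of $G$ is a gap $(u,v)$ of $G^Y$. In this situation $G$ shatters $Y+b$ for every $b\in u\sd v$. We use the following standard facts; see \cite{BCDK,BR,La}.
\begin{itemize}
\item[(A1)] The number of sets strongly shattered by $G$ is at most $|G|$, and $|G|\le|\Sh(G)|$. The family $G$ is ample if and only if $|G|=|\Sh(G)|$.
\item[(A2)] $G$ is ample if and only if every $G^Y$ is empty or isometric, that is, if and only if $G$ has no $Y$-gap for any $Y$.
\item[(A3)] If $G$ is ample, then so are $Q(U)\setminus G$ and the intersection of $G$ with any cube.
\end{itemize}
By (A3), nothing is gained by allowing completions in a larger hypercube.

A \emph{full cycle} of $Q(W)$ is an isometric cycle crossed by all elements of $W$. Equivalently, it is a closed walk whose sequence of labels is an ordering of $W$ repeated twice. The next lemma is a form of the known fact that edges with the same label are linked by convex cycles \cite{Ma}.

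\begin{lemma}\label{lem:cycle}
Let $B\ne\varnothing$ and $e\notin B$. If $H\subseteq Q(B+e)$ is a partial cube and $H^{\{e\}}$ consists of two antipodal vertices of $Q(B)$, then $H$ is a full cycle.
\end{lemma}

\begin{proof}
We may assume that $H^{\{e\}}=\{\varnothing,B\}$. The halves $H_0=\{x\subseteq B:x\in H\}$ and $H_1=\{y\subseteq B:y+e\in H\}$ are partial cubes containing $\varnothing$ and $B$, so each contains a maximal chain of subsets of $B$. For $x\in H_0$ and $y\in H_1$, a shortest path from $x$ to $y+e$ uses one of the two edges labeled $e$. Hence $x\cap y=\varnothing$ or $x\cup y=B$, that is, $x$ is comparable with $B\setminus y$. A set comparable with all members of a maximal chain belongs to that chain. So $H_0$ and $H_1$ are maximal chains, and each consists of the complements of the members of the other.
\end{proof}

\section{Almost ample partial cubes}

In this section we describe almost ample partial cubes in terms of gaps and give examples. The words \emph{maximal} and \emph{non-maximal}, applied to a subset of $U$, always refer to members of $\Sh(G)$.

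\begin{lemma}\label{lem:gaps}
For a partial cube $G$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $G$ is almost ample;
\item[(ii)] if $K$ is a convex subgraph, $X\cap Y=\varnothing$, and $(u,v)$ is a gap of $(K^Y)|_X$, then $Y+b$ is maximal for all $b\in u\sd v$;
\item[(iii)] if $(u,v)$ is a $Y$-gap of $G$, then $Y+b$ is maximal for all $b\in u\sd v$.
\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). The convex subgraph $\{x\in K:x\cap X\in[u,v]\}$ shatters $Y+b$. If $Y+b$ is non-maximal, then this subgraph contains a $(Y+b)$-cube. This gives an edge of $(K^Y)|_X$ inside $[u,v]$, which is impossible. For (ii)$\Rightarrow$(iii), take $K=G$ and $X=U\setminus Y$.

(iii)$\Rightarrow$(i). Let a convex subgraph $K$ shatter a non-maximal set $T$. We show by induction on $|T|$ that $K$ contains a $T$-cube. This is clear for $T=\varnothing$, so let $b\in T$ and $Y=T-b$. Both halves of $K$ defined by $b$ shatter $Y$, and thus contain $Y$-cubes. Hence some consecutive pair of $K^Y$ differs in $b$. By convexity this pair is consecutive in $G^Y$. By (iii) it is not a gap, so it represents a $T$-cube of $K$.
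\end{proof}

If $G$ is almost ample, $K$ is convex, and $Y\subseteq W$ is non-maximal, then
\begin{equation}\label{eq:commute}
(K|_W)^Y=(K^Y)|_{W\setminus Y}.
\end{equation}
The inclusion $\supseteq$ is clear. If $z$ belongs to the left side, then the convex subgraph $\{x\in K:x\cap(W\setminus Y)=z\}$ shatters $Y$ and so contains a $Y$-cube.

Define the \emph{punctured ball} $P(N,r)=\{x\subseteq N:1\le |x|\le r\}$. For $r\ge2$ it is a partial cube, and $P(N,2)$ is the full subdivision of the complete graph on $N$.

\begin{proposition}\label{prop:examples}
The following partial cubes are almost ample:
\begin{itemize}
\item[(i)] the $(d-2)$-isometric partial cubes of VC-dimension at most $d$, where $d\ge2$; in particular, all two-dimensional partial cubes;
\item[(ii)] the partial cubes of VC-dimension $3$ without convex cycles of length at least $6$;
\item[(iii)] the punctured balls $P(N,d)$ with $d\ge2$ and $|N|\ge d+2$, which are not COMs;
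\item[(iv)] the tope graphs of COMs all of whose faces are uniform oriented matroids.
\end{itemize}
\end{proposition}

\begin{proof}
In (i), every $Y$-gap has $|Y|\ge d-1$, so Lemma~\ref{lem:gaps}(iii) holds. The graphs in (ii) are $1$-isometric by Lemma~\ref{lem:cycle}. The graph $P(N,d)$ has VC-dimension $d$, and it is $(d-2)$-isometric because $P(N,d)^Y=P(N\setminus Y,d-|Y|)$.

For the remaining assertions, recall from \cite{BCK,KM} that convex subgraphs of COMs are COMs, that the faces of a COM are its antipodal convex subgraphs, and that all faces are gated. For $W\subseteq N$ of size $d+1$, the convex subgraph $P(W,d)$ of $P(N,d)$ is antipodal, and it is not gated by \eqref{eq:gated}. This proves (iii).

A set $T$ shattered by a COM is shattered by one of its faces. Indeed, the restrictions of the covectors to $T$ form the COM whose tope graph is $Q(T)$, so some covector vanishes on $T$, and its face shatters $T$. Now let $G$ be as in (iv), and let a convex subgraph $K$ shatter a non-maximal set $T$. Some face of $G$ shatters a proper superset of $T$. This face is uniform of rank greater than $|T|$, so it contains a $T$-cube. Some face $F\subseteq K$ shatters $T$. Since $F$ is gated, \eqref{eq:gated} shows that $F$ contains a $T$-cube too.
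\end{proof}

\section{Convex hulls of gaps}\label{sec:hulls}

Throughout this section $G$ is an almost ample partial cube and $(u,v)$ is a $Y$-gap of $G$. Put $r=|Y|+1$ and $W=Y\cup(u\sd v)$. Then $|W|\ge r+1$, and $r\ge2$ because $G$ is a partial cube. We translate $G$ so that the two $Y$-cubes lie in $Q(W)$, and put $K=G\cap Q(W)$. Our goal is the following dichotomy.

\begin{proposition}\label{prop:dichotomy}
Every $r$-subset of $W$ is maximal and is shattered by $K$. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $G|_W=K$, and $K$ has an ample completion of VC-dimension $r$ in $Q(W)$.
\item[(b)] After a translation by a subset of $W$, we have $\varnothing\in G|_W$ and $\varnothing\notin G$. The set $N=\{e:\{e\}\in G\}$ contains $W$, every $r$-subset of $N$ is maximal, $P(N,r)\subseteq G$, and every vertex of $G$ meets $N$.
\end{itemize}
\end{proposition}

\subsection{The structure of $K$}
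We first show that $Y$ plays no special role in $K$.

\begin{lemma}\label{lem:sphere}
For every $(r-1)$-subset $Y'$ of $W$, the family $K^{Y'}$ consists of two antipodal vertices of $Q(W\setminus Y')$. For every $(r-2)$-subset $X$ of $W$, the family $K^X$ is a full cycle of $Q(W\setminus X)$. Every $r$-subset of $W$ is maximal and is shattered by $K$.
\end{lemma}

\begin{proof}
Call $Y'$ \emph{good} if it satisfies the first assertion. The set $Y$ is good. A good set $Y'$ gives a $Y'$-gap of $G$, so for each $b\in W\setminus Y'$ the set $Y'+b$ is shattered by $K$ and is maximal.

Let $Y'$ be good, $e\in Y'$, and $X=Y'-e$. Each set $X+b$ with $b\in W\setminus X$ is properly contained in one of the shattered sets just found. By Lemma~\ref{lem:gaps}, $K^X$ has no gap, and by Lemma~\ref{lem:cycle} it is a full cycle. Each label occurs on exactly two opposite edges of this cycle, so $X+b$ is good for all $b\in W\setminus X$. Repeating such exchanges shows that all $(r-1)$-subsets of $W$ are good, and the three assertions follow.
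\end{proof}

\begin{lemma}\label{lem:pure}
If $H=K$ or $H=G|_W$, then every vertex of $H$ lies in a cube of $H$ of dimension $r-1$.
\end{lemma}

\begin{proof}
Let $X\subseteq W$ with $|X|\le r-2$. By Lemma~\ref{lem:sphere}, the set $X$ and all sets $X+b\subseteq W$ are non-maximal. By \eqref{eq:commute} and Lemma~\ref{lem:gaps}(ii), $H^X$ has no gap. It contains $K^X$, which has at least two vertices. Thus each vertex of $H^X$ has a neighbor, so each $X$-cube of $H$ lies in a larger cube of $H$.
\end{proof}

The next construction is an explicit form of the completion of uniform oriented matroids by peripheral expansions in \cite{CKP2}.

\begin{lemma}\label{lem:fill}
$K$ has an ample completion of VC-dimension $r$ in $Q(W)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:sphere} and~\ref{lem:pure}, $K$ has VC-dimension $r$ and is closed under $x\mapsto W\setminus x$. Write $[t]=\{1,\dots,t\}$ and $W=[m]$. Put
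\[
D=\{x\cap[t]:x\in K,\ r\le t\le m\},\qquad L_t=\{x\cap[t-1]:x\in K,\ t\in x\}\quad(r<t\le m).
\]
Then $K\subseteq D$. If $L_t$ shattered an $r$-set $T$, then by symmetry $K$ would shatter $T+t$. So $L_t$ has VC-dimension less than $r$. If $D$ shattered an $(r+1)$-set with largest element $t$, then $L_t$ would shatter its other $r$ elements. Hence $D$ has VC-dimension $r$.

For each $(r-1)$-set $Y'\subseteq[t-1]$, one of the two $Y'$-cubes of $K$ consists of sets containing $t$. Therefore $L_t$ strongly shatters $Y'$, and (A1) gives $|L_t|\ge\binom{t-1}{\le r-1}$. Also $Q([r])\subseteq D$. Counting the other members of $D$ by their largest element, we obtain
\[
|D|\ge 2^r+\sum_{t=r+1}^m\binom{t-1}{\le r-1}=\binom{m}{\le r}\ge|\Sh(D)|.
\]
By (A1), $D$ is ample.
\end{proof}

\subsection{The non-gated case}
It remains to prove that $G|_W\ne K$ implies (b).

\begin{lemma}\label{lem:small}
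If $G|_W\ne K$, then $|W|=r+1$ and $K$ is obtained from $Q(W)$ by removing two antipodal vertices.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pure}, a vertex of $G|_W$ outside $K$ lies in an $X$-cube of $G|_W$ with $|X|=r-2$. Put $V=W\setminus X$ and $m=|V|\ge3$. Let $Z=K^X$, a full cycle of $Q(V)$. By \eqref{eq:commute}, $(G^X)|_V\ne Z$.

Enumerate $U\setminus W$ as $f_1,f_2,\dots$ and put $K_i=G\cap Q(W\cup\{f_1,\dots,f_i\})$. Take the least $i$ with $(K_i^X)|_V\ne Z$. Then $i\ge1$, and we set $f=f_i$ and $H=(K_i^X)|_{V+f}$. The members of $H$ avoiding $f$ form $Z$, while $H_1=\{x\subseteq V:x+f\in H\}$ is not contained in $Z$.

The two members of a gap of $H$ would differ in some $b\in V$, but $X+b$ is non-maximal. So $H$ and $H_1$ are partial cubes by Lemma~\ref{lem:gaps}(ii). We need two more properties.
\begin{itemize}
\item[($\alpha$)] $H_1$ shatters no pair $\{a,b\}$. Since $Z$ shatters every pair, $G$ would otherwise shatter $X\cup\{a,b,f\}$, although $X\cup\{a,b\}$ is maximal.
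\item[($\beta$)] If $x\in H_1$ agrees with $z\in Z$ on the labels of the two edges of $Z$ at $z$, then $z\in H_1$. Indeed, a shortest path of $H$ from $z$ to $x+f$ must start with the label $f$.
\end{itemize}

As $H$ and $H_1$ are connected, some edge of $H_1$ joins a vertex of $Z$ to a vertex outside $Z$. Translate and number $V$ so that the first vertex is $\varnothing$ and $Z$ consists of the initial and final segments of $1,\dots,m$. The second vertex is then $\{c\}$ with $1<c<m$. By ($\beta$), $H_1$ contains $\{1,\dots,c\}$ and $\{c,\dots,m\}$.

Suppose that $c\ge3$. A shortest path of $H_1$ from $\{c\}$ to $\{1,\dots,c\}$ has a vertex containing exactly one of $1$ and $2$. If it contains $1$, then $\{1\}\in H_1$ by ($\beta$), and $H_1$ shatters $\{1,c\}$. If it contains $2$, then $\{2,\dots,m\}\in H_1$ by ($\beta$), and $H_1$ shatters $\{2,m\}$. Both cases contradict ($\alpha$), so $c=2$. Reversing the numbering gives $c=m-1$. Thus $m=3$ and $|W|=r+1$.

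Now Lemma~\ref{lem:sphere} says that the trace of $Q(W)\setminus K$ on any pair of elements consists of two complementary sets. So $Q(W)\setminus K$ has at least two members, and any two of them differ in all elements of $W$.
\end{proof}

Assume from now on that $G|_W\ne K$. One of the two missing vertices belongs to $G|_W$, and we translate it to $\varnothing$. Then $K=P(W,r)$. In particular, $\varnothing\notin G$, and $N=\{e:\{e\}\in G\}$ contains $W$.

\begin{lemma}\label{lem:ball}
Every $r$-subset of $N$ is maximal, and $P(N,r)\subseteq G$.
\end{lemma}

\begin{proof}
Call $S\subseteq N$ \emph{hollow} if it is an inclusion-minimal nonempty set not in $G$. Hollow sets have at least two elements, and $W$ is hollow. If $S$ is hollow and $a,b\in S$ are distinct, then $(\{a\},\{b\})$ is an $(S-a-b)$-gap. Hence $S-a$ is maximal for every $a\in S$.

Let $S$ be hollow, $a\in S$, $f\in N\setminus S$, and $S'=S-a+f$. If all nonempty subsets of $S'$ were in $G$, then together with $\{a\}$ they would shatter $S'$, contrary to the maximality of $S-a$. So $S'$ contains a hollow set $S''$, and necessarily $f\in S''$. The set $S''-f$ is maximal and is contained in $S-a$. Thus $S''=S'$, and $S'$ is hollow. Starting from $W$, we conclude that all $(r+1)$-subsets of $N$ are hollow. This gives both assertions.
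\end{proof}

\begin{lemma}\label{lem:centre}
Every vertex of $G$ meets $N$.
\end{lemma}

\begin{proof}
Suppose not, and choose an inclusion-minimal $y\in G$ disjoint from $N$. Then $y$ has two distinct elements $s,t$. Write $W=X\cup\{a,b,c\}$ with $|X|=r-2$, and put
\[
K'=G\cap Q(W\cup y),\qquad H=\bigl((K')^X\bigr)\big|_{\{a,b,c,s,t\}}.
\]
The only vertex of $K'$ disjoint from $W$ is $y$. The convex subgraph $G\cap Q(X\cup y)$ contains $y$ and all nonempty subsets of $X$. It thus shatters the non-maximal set $X$ and contains an $X$-cube, whose vertex disjoint from $X$ must be $y$. Consequently $H$ contains $\{s,t\}$ and no proper subset of $\{s,t\}$. It also contains $K^X=P(\{a,b,c\},2)$.

Let $e\in\{a,b,c\}$. Since $X+e$ is non-maximal, the members of a gap of $H$ cannot differ in $e$. The first step of a monotone sequence from $\{s,t\}$ to $\{e\}$ must add $e$. So this step is an edge, and $\{e,s,t\}\in H$. It follows that $H$ shatters $\{e,s\}$, and hence $X+s$ is non-maximal. Therefore $(\{e\},\{e,s,t\})$ is not a gap, and $H$ contains $\{e,s\}$ or $\{e,t\}$.

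Two of $a,b,c$ have the same outcome, say $\{a,s\},\{b,s\}\in H$. This pair is not a gap and $\{s\}\notin H$, so $\{a,b,s\}\in H$. The members
\[
\{c\},\ \{a\},\ \{b\},\ \{a,b\},\ \{s,t\},\ \{a,s\},\ \{b,s\},\ \{a,b,s\}
\]
of $H$ shatter $\{a,b,s\}$. So $G$ shatters $X\cup\{a,b,s\}$, contrary to the maximality of $X\cup\{a,b\}$.
\end{proof}

Lemmas~\ref{lem:sphere}--\ref{lem:centre} together prove Proposition~\ref{prop:dichotomy}.

\section{Completion to ample partial cubes}

\subsection{Removing gaps}
Theorem~\ref{thm:main} follows by iterating the next step.

\begin{proposition}\label{prop:step}
Let $G\subseteq Q(U)$ be almost ample but not ample. Then there is a family $G'$ with $G\subsetneq G'\subseteq Q(U)$ and $\Sh(G')=\Sh(G)$ such that, for every $X$, each $X$-gap of $G'$ is an $X$-gap of $G$.
\end{proposition}

\begin{proof}
By (A2), $G$ has a $Y$-gap, and we apply Proposition~\ref{prop:dichotomy} to it. An $X$-gap of $G'\supseteq G$ whose two cubes lie in $G$ is an $X$-gap of $G$. So for the last assertion we only have to exclude $X$-gaps with cubes $C,C'$ such that $C$ contains a new vertex.

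\medskip\noindent
{\bf Case 1.} Alternative (a) holds.

Let $D\subseteq Q(W)$ be an ample completion of $K$ of VC-dimension $r$, and put $G'=G\cup D$. Since $K$ has a $Y$-gap, $D\ne K$. Let $T\in\Sh(G')$. As $G'|_W=D$, we have $|T\cap W|\le r$, so $K$ shatters $T\cap W$. Each new vertex thus has the same trace on $T$ as some vertex of $K$. Hence $T\in\Sh(G)$.

Suppose that $C$ contains $x\in D\setminus K$. Since $G|_W=K$, the vertex $x$ has no neighbor in $G'$ outside $Q(W)$. Hence $X\subseteq W$ and $C\subseteq D$. The ample family $D$ has no $X$-gap, so $C'$ is disjoint from $Q(W)$ and lies in $G$. Then $C'|_W$ is an $X$-cube of $K$. It lies between $C$ and $C'$ and differs from both, a contradiction.

\medskip\noindent
{\bf Case 2.} Alternative (b) holds.

Put $G'=G\cup\{\varnothing\}$. A set in $\Sh(G')\setminus\Sh(G)$ must meet every vertex of $G$, so it contains $N$ and hence $W$. This is impossible, because $G'|_W=G|_W$ and $G$ does not shatter $W$.

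Suppose that $(\varnothing,z)$ is an $X$-gap of $G'$. Then $X\subseteq N$ and $X$ is non-maximal, so $|X|\le r-1$. The set $z$ is a vertex of $G$ disjoint from $X$, so it contains some $e\in N\setminus X$. Since $P(N,r)\subseteq G$, we have $\{e\}\in G^X$. But $\{e\}$ lies strictly between $\varnothing$ and $z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The family $G'$ of Proposition~\ref{prop:step} has no $\varnothing$-gap, so it is a partial cube. It inherits condition (iii) of Lemma~\ref{lem:gaps} from $G$, so it is almost ample. After finitely many steps we reach an ample family $A$ with $\Sh(A)=\Sh(G)$. By (A1), any ample completion $A'$ of $G$ satisfies $|A'|=|\Sh(A')|\ge|\Sh(G)|=|A|$.
\end{proof}

\subsection{Sharpness}
Part (i) of Theorem~\ref{thm:threshold} follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:examples}(i). For part (ii) we use the idea of \cite{RRB} of placing the cubes of the complement near two antipodal vertices. We keep the two groups of cubes far enough apart for the hyperplanes to remain isometric.

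\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Put $h=d-k-2\ge1$ and let $|U|=n=2h+k+3=d+h+1$. Choose disjoint sets $R_0,R_1\subseteq U$ of sizes $\lceil(h+1)/2\rceil$ and $\lfloor(h+1)/2\rfloor$. Define
\[
F_0=\{x:|x|\le h,\ R_0\not\subseteq x\},\quad F_1=\{U\setminus x:|x|\le h,\ R_1\not\subseteq x\},\quad G=Q(U)\setminus(F_0\cup F_1).
\]

Let $|Y|\le k$ and $V=U\setminus Y$. Then $G^Y$ is the complement in $Q(V)$ of the union of the down-set $F_0|_V$ and the up-set $F_1|_V$. These two families are at distance at least $|V|-2h\ge3$. So each $x\in G^Y$ has neighbors in at most one of them, say in $F_0|_V$. The complement of a down-set is isometric: first add elements, then remove elements. Hence, for any other $y\in G^Y$, some neighbor of $x$ closer to $y$ lies outside $F_0|_V$, and thus in $G^Y$. This shows that $G$ is $k$-isometric.

A family shatters $U\setminus S$ if and only if its complement contains no $S$-cube. An $h$-set $S$ cannot contain both $R_0$ and $R_1$, so $F_0$ or $F_1$ contains an $S$-cube. No cube of dimension $h+1$ lies in $F_0\cup F_1$. Thus $G$ has VC-dimension $n-h-1=d$.

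Let $A\subseteq Q(U)$ be an ample completion of $G$. By (A2) and (A3), its complement is empty or connected, so it lies in $F_i$ for some $i$. Since $F_i$ contains no $R_i$-cube, $A$ shatters $U\setminus R_i$. This set has at least $n-\lceil(h+1)/2\rceil=d+\lfloor(d-k-1)/2\rfloor$ elements.
\end{proof}

For $d=3$ and $k=0$, the graph $G$ consists of the two middle layers of $Q_5$ and two further vertices. It has the same parameters as the example found by computer in \cite{CKP2}.

\section{Gated hulls of isometric cycles}

In this section we prove Theorem~\ref{thm:local}. Let $G$ be a partial cube in which the gated hull of every isometric cycle has VC-dimension at most $2$. As in \cite{CKP1}, a \emph{cell} is a gated subgraph that is a cycle or a translate of some $P(N,2)$ with $|N|\ge4$. The first claim also follows from \cite{CKP1}.

\begin{claim}\label{cl:cell}
Every convex cycle $Z$ of $G$ lies in a cell.
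\end{claim}

\begin{proof}
Squares are gated by \eqref{eq:gated}, so let $Z$ have length at least $6$. Its gated hull $M$ is almost ample by Proposition~\ref{prop:examples}(i). Two opposite edges of $Z$, with label $e$, form an $\{e\}$-gap of $M$. Apply Proposition~\ref{prop:dichotomy} to $M$, with $r=2$ and $K=Z$. In case (a), $Z$ is gated in $M$ and hence in $G$.

In case (b), some vertex of $M$ avoids $W$ but meets $N$, so $|N|\ge4$. A vertex of $M$ containing three elements of $N$ would, together with $P(N,2)$, shatter them. Hence $M|_N=P(N,2)$, and $P(N,2)$ is a cell containing $Z$.
\end{proof}

\begin{claim}\label{cl:parallel}
If two cells are crossed by two common elements, then they are crossed by the same elements.
\end{claim}

\begin{proof}
Let $W,W'$ be the sets of elements crossing the cells $S,S'$, and let $T=W\cap W'$. By \eqref{eq:gated}, $S'|_W\subseteq S|_W$ and $S'|_T=G|_T=S|_T$. As $S'|_W$ is isomorphic to $S'|_T$, the graph $S$ contains a copy of $S|_T$. Suppose that $T\ne W$. If $S$ is a cycle, then $S|_T$ is a shorter cycle. Otherwise $S|_T$ contains a square, while $S$ does not. Thus $T=W$, and likewise $T=W'$.
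\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Suppose that $G$ shatters $\{e,f,g\}$, and put $H=G^{\{e\}}$. Each of the four convex subgraphs obtained by fixing $f$ and $g$ contains an edge labeled $e$, so $H$ shatters $\{f,g\}$. Let $\Gamma$ be the graph on $H$ whose edges are the consecutive pairs. By Lemma~\ref{lem:cycle}, each edge of $\Gamma$ corresponds to a convex cycle of $G$; thus $\Gamma$ is the zone graph of \cite{KS,KM}. We find an isometric cycle of $\Gamma$ and lift it to $G$.

A \emph{block} is a set $W-e$, where $W\ni e$ is the set of elements crossing a cell. Distinct blocks are disjoint by Claim~\ref{cl:parallel}. By Claim~\ref{cl:cell}, the ends of an edge of $\Gamma$ differ only within one block, and we say that the edge \emph{changes} that block.

For a block $B$, the family $H|_B$ is contained in the hyperplane of the corresponding cell, by \eqref{eq:gated}. So it has at most two members or, up to translation, consists of singletons. In particular, it shatters no pair, and none of its members lies between two others. The first property shows that $f$ and $g$ belong to different blocks. The second shows that a monotone sequence in $H$ changes each block at most once. Hence the distance between two vertices of $\Gamma$ is the number of blocks on which they differ, and no shortest path of $\Gamma$ changes a block twice.

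The ends of an edge of $\Gamma$ that differ in $f$ agree in $g$. Colour such an edge red if its ends avoid $g$, and blue otherwise. Take members of $H$ with traces $\varnothing,\{f\},\{f,g\},\{g\}$ on $\{f,g\}$ and join them cyclically by monotone sequences. The resulting closed walk has exactly one red edge. Let $C$ be a shortest closed walk with an odd number of red edges. Then $C$ is an isometric cycle of $\Gamma$, since a shortcut would split it into two shorter closed walks, one of them with an odd number of red edges. The total number of coloured edges of $C$ is even, so $C$ also has a blue edge. Thus its vertices shatter $\{f,g\}$, and its length $L$ is at least $4$.

Each block changed along $C$ is changed at least twice. Two edges changing the same block are at least $\lfloor L/2\rfloor$ positions apart in both directions. Since $3\lfloor L/2\rfloor>L$, each such block is changed exactly twice. Therefore $L=2\ell$, and each block is changed by two opposite edges. Write $C=(h_0,\dots,h_{2\ell}=h_0)$, and let $Z_j$ be the convex cycle of $G$ corresponding to $h_jh_{j+1}$.

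For $j<\ell$, let $\pi_j$ be the sequence of labels on the path of $Z_j$ from $h_j$ to $h_{j+1}$ avoiding the label $e$. The opposite path of $Z_j$, from $h_{j+1}+e$ to $h_j+e$, has the same sequence. Let $B$ be the block changed by $h_jh_{j+1}$. On $B$, the vertex $h_{j+\ell}$ agrees with $h_{j+1}$, and $h_{j+\ell+1}$ agrees with $h_j$. The cells containing $Z_j$ and $Z_{j+\ell}$ both have trace $G|_{B+e}$ on $B+e$, so these two convex cycles have the same trace on $B+e$. Hence $Z_{j+\ell}$ contains a path from $h_{j+\ell}+e$ to $h_{j+\ell+1}+e$ with label sequence $\pi_j$.

These paths, together with the edges labeled $e$ at $h_\ell$ and $h_0$, form a closed walk of $G$ with label sequence
\[
\pi_0,\dots,\pi_{\ell-1},\,e,\,\pi_0,\dots,\pi_{\ell-1},\,e .
\]
The labels in the first half are distinct, so this walk is an isometric cycle. Its convex hull contains $h_j$ and $h_j+e$ for all $j$, and therefore shatters $\{e,f,g\}$. So does its gated hull, a contradiction.
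\end{proof}

\section{Final remarks}

Theorem~\ref{thm:threshold} shows why dimension $2$ is special: $(d-2)$-isometry is the exact requirement in this hierarchy, and for $d=2$ it only says that the graph is a partial cube. Theorem~\ref{thm:local} adds the condition on gated hulls to the equivalent descriptions of two-dimensional partial cubes in \cite[Section 8]{CKP1}.

Our results give no upper bound for arbitrary partial cubes of VC-dimension $3$ or more. Once a gap may give rise to non-maximal shattered sets, Lemma~\ref{lem:small} fails. For example, take the prism over a long even cycle and tile one of its two ends by rhombi. The other end is a long convex cycle that is not gated. The first case below the threshold is the following.

\begin{question}
Does every $(d-3)$-isometric partial cube of VC-dimension $d\ge3$ have an ample completion of VC-dimension at most $d+1$? In particular, does VC-dimension $4$ suffice for all partial cubes of VC-dimension $3$?
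\end{question}

\end{document}
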